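\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\Ex}{{\mathcal E}}
\newcommand{\Rg}{{\mathcal R}}
\newcommand{\reg}{\mathrm{regret}}

\begin{document}

\title{Subexponential Error Bounds for Decentralized Detection\\ via the Logarithmic ROC Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized detection, $n$ agents hold independent observations of a binary label and pass $m$-valued messages along a network, whose last agent must guess the label. A single agent holding all the data would err with probability exponentially small in $n$. Tay, Tsitsiklis and Win (2008) proved that on a path (a \emph{tandem}) with $m=2$ the decay is subexponential. They asked whether larger alphabets give faster or even exponential decay, and conjectured that it is always subexponential. We prove the conjecture and determine the rate. When the Kullback--Leibler divergences are finite, the error of every tandem is at least $\exp(-O(\sqrt{mn}))$. This exponent is attained up to a constant factor for $C\log n\le m\le n$, and up to logarithmic factors for all $5\le m\le n$. The proof has a parallel in bipartite ranking (Agarwal, 2012): a deficit in area under the ROC curve can be charged to the regret of a pointwise proper loss. We establish such a bound for the area measured on logarithmic axes, and use that area as a potential. The same potential shows that the error is subexponential on every tree of bounded degree, for every finite alphabet and all decision rules. This settles the case left open by Kanoria and Montanari (2011).
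\end{abstract}

%========== SECTION 1 ===========
\section{Introduction}
\label{sec:intro}

Sensor networks, hierarchical organizations, social learning and streaming computation all require evidence to be summarized many times before anyone acts on it. The cost of these repeated summaries has been studied for over fifty years, under the names of decentralized detection and hypothesis testing with finite memory \cite{Cover69,HellmanCo70,Koplowitz75,PapastavrouAt92,Tsitsiklis93,Drakopoulos+13,Berg+24}.

Our subject is the rate at which the error probability falls with the number $n$ of agents, when each message takes at most $m$ values. If all agents report directly to a fusion center, or through a tree of bounded height, exponential decay is possible even with binary messages \cite{Tsitsiklis93,Tay+09}. Deep networks are harder to understand. The basic example is the tandem, in which each agent hears only from its predecessor. A tandem is the same thing as a one-pass algorithm with $m$ memory states and a clock.

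Tay et al.\ \cite{Tay+08} proved that tandems with binary messages have subexponential error, and left the case $m>2$ as an open problem. Kanoria and Montanari \cite{KanoriaMo11} proved the corresponding statement for regular trees with binary messages. For $m>2$ their bound covers only strategies in which all agents use the same rule, subject to an irreducibility condition. Larger alphabets are difficult because a message can then carry a degree of confidence, and the meaning of each value can change from one agent to the next.

We resolve both problems using an argument with a parallel in the theory of ranking. Agarwal \cite{Agarwal12} showed that the shortfall of a scoring function in area under the ROC curve is controlled by its regret under an ordinary, pointwise, strongly proper loss. An incoming message is a scoring function that ignores the receiving agent's observation, so its shortfall in area limits what that agent can add. The usual area is at most one and cannot usefully track exponentially small errors. We therefore draw the ROC curve on logarithmic axes and prove a surrogate regret bound for the resulting area. Each agent in a tandem adds $O(m)$ to this area, while error $e^{-\Ex}$ requires area $\Ex^2$. Thus $\Ex=O(\sqrt{mn})$, and we give constructions that match this rate. On trees, combining messages produces cross terms that are controlled by Bayes ranking risks. Bounding these by pointwise risks gives $\Ex=O(n^\rho)$ with an explicit $\rho<1$.

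Section~\ref{sec:setup} fixes the model and recalls what we need about Bayes risks and proper losses. Section~\ref{sec:related} describes the earlier bounds. Section~\ref{sec:area} introduces the logarithmic ROC area and its surrogate bound. Section~\ref{sec:tandem} proves the main result on tandems, followed by examples and matching constructions. Section~\ref{sec:trees} treats trees, and Section~\ref{sec:concl} lists remaining questions.

%========== SECTION 2 ===========
\section{Formal Setup, Preliminaries, and Background}
\label{sec:setup}

\subsection{Decentralized Detection}

There is an unknown label $Y\in\{0,1\}$. Agents occupy the nodes of a rooted tree. Given $Y$, their observations are independent, with law $P$ if $Y=0$ and $Q$ if $Y=1$. Each agent sends its parent a message taking at most $m\ge2$ values. The message is an arbitrary function of the agent's observation, its children's messages and private randomness, and different agents may use different functions. The root's message is a decision $\hat Y\in\{0,1\}$. A choice of all these functions is a \emph{strategy}. A \emph{tandem} is a path with the root at one end.

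The error probabilities and the \emph{exponent} of a strategy are
\[
\alpha=\Pr(\hat Y=1\mid Y=0),\qquad
\beta=\Pr(\hat Y=0\mid Y=1),\qquad
\Ex=\ln\frac1{\alpha+\beta}\,.
\]
Under any fixed prior that gives both labels positive probability, the probability of error is within a constant factor of $e^{-\Ex}$. Decay is \emph{subexponential} if $\Ex=o(n)$. Upper bounds on $\Ex$ extend to strategies with shared randomness, by conditioning on it.

We assume throughout that $P$ and $Q$ are \emph{equivalent}, meaning that they have the same null sets. Otherwise some event of positive probability identifies the label with certainty, and passing on whether it has occurred gives exponential decay with $m=2$.

\subsection{Experiments and Bayes Risks}

An \emph{experiment} $W$ is a pair of equivalent probability measures, with densities $p,q$ relative to some dominating measure. The two conditional laws of any message form an experiment. We write $V=(P,Q)$ for the experiment of one observation, and $W\otimes W'$ for the experiment of observing $W$ and $W'$ independently given $Y$. A \emph{garbling} of $W$ is obtained by applying a possibly randomized function to its outcome.

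For $x,y>0$, the weighted Bayes risk of $W$ is
\begin{equation}
B_W(x,y)~=~\int\min(xp,yq)~=~\min_{\text{tests}}\,(x\alpha+y\beta)\,.
\label{eq:B}
\end{equation}
The minimum is attained by thresholding the likelihood ratio $q/p$. The function $B_W$ is positive, nondecreasing in each argument, homogeneous of degree one, and at most $\min(x,y)$. Garbling cannot decrease it. Since $\min(ss',tt')\ge\min(s,t)\min(s',t')$ for nonnegative numbers, we also have
\begin{equation}
B_{W\otimes W'}(xx',yy')~\ge~B_W(x,y)\,B_{W'}(x',y')\,.
\label{eq:supermult}
\end{equation}

\subsection{Proper Losses and Ranking}
\label{subsec:proper}

A differentiable concave function $H$ on $(0,1)$ is the conditional Bayes risk of a proper loss. The regret of predicting $\hat\eta$ when the class probability is $\eta$ equals $H(\hat\eta)+(\eta-\hat\eta)H'(\hat\eta)-H(\eta)$. The loss is \emph{$\lambda$-strongly proper} if this is always at least $\frac\lambda2(\eta-\hat\eta)^2$, which holds when $-H''\ge\lambda$.

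\begin{theorem}[\cite{Agarwal12}]
\label{thm:agarwal}
Let $\Pr(Y=1)=\frac12$. If a predictor has regret $r$ under a $\lambda$-strongly proper loss, then its area under the ROC curve is within $4\sqrt{2r/\lambda}$ of the optimum.
\end{theorem}

We will prove a counterpart of this statement on logarithmic axes. The loss suited to those axes is given by
\[
H(\eta)=(1-2\eta)\ln\frac{\eta}{1-\eta}\,,\qquad
-H''(\eta)=\frac1{\eta^2(1-\eta)^2}\ge16\,.
\]
It is 16-strongly proper. It takes negative values, but only its regret matters here. Under the uniform prior, an experiment $W$ has class probability $\eta=q/(p+q)$. The predictor $\frac12$, which ignores the outcome, has regret
\begin{equation}
\reg(W)=-\E[H(\eta)]=\tfrac12J(W),\qquad\text{where}\quad
J(W)=\int(q-p)\ln\frac qp\,.
\label{eq:J}
\end{equation}
Here $J(W)$ is the sum of the two Kullback--Leibler divergences between the laws of $W$.

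%========== SECTION 3 ===========
\section{Related Work}
\label{sec:related}

We first describe the two results that we extend, and then the sources of the other ideas that we use. Our proofs do not depend on the theorems quoted in this section.

\subsection{Result of Tay et al.\ (2008)}

Cover \cite{Cover69} and Koplowitz \cite{Koplowitz75} showed that a tandem with a few message values can drive the error to zero. For binary messages, Papastavrou and Athans \cite{PapastavrouAt92} studied when this is possible. The rate was bounded as follows.

\begin{theorem}[\cite{Tay+08}]
\label{thm:tay}
In a tandem with $m=2$, the optimal exponent is $o(n)$. If $J(V)<\infty$, it is $O(n^d)$ for every $d>\frac12$.
\end{theorem}

Under a further mild condition on the likelihood ratio, the same paper improves the bound to $O((\log n)^d)$ for every $d>1$. It closes by asking whether messages with more than two values give faster or even exponential decay. It conjectures that the decay is always subexponential, also when there are more than two hypotheses.

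\subsection{Result of Kanoria and Montanari (2011)}

Kanoria and Montanari \cite{KanoriaMo11} consider the complete $k$-ary tree with noisy binary observations at its $n$ leaves. For $m=2$ they prove $\Ex=O(n^\rho)$ with $\rho<1$ for every strategy. For $m>2$ they prove such a bound for \emph{node-oblivious} strategies, in which the internal nodes share a single rule, under an irreducibility condition. They also construct rules for which $\rho$ tends to one as $m$ grows. We know of no earlier subexponential bound for unrestricted strategies with general $m$, on either tandems or regular trees.

\subsection{Amplification and Other Sources}

Moore and Shannon \cite{MooreSh56} showed that the size of a reliable relay network must grow like $\ln(1/\alpha)\ln(1/\beta)$, and Boppana \cite{Boppana89} proved bounds of this kind for amplification by monotone formulas. Our tandem bound has the same form, for arbitrary $m$-state rules and observation laws. Our tandem constructions use the alternating AND/OR compositions familiar from that literature and from the coin problem for bounded-width programs \cite{BrodyVe10,Steinberger13}. The coin problem concerns vanishing signals and constant error, whereas we fix the signal and let the error vanish.

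Writing divergences as integrals of cost-weighted Bayes risks is classical \cite{Schervish89,ReidWi11}. The inequality in Lemma~\ref{lem:subadd} is analogous to the reversed Brunn--Minkowski inequality for coconvex bodies \cite{KhovanskiiTi14}. In Section~\ref{sec:trees} we merge sequences by the ratio rule of single-machine scheduling \cite{Smith56,Sidney75}, and we compare ranking risk with exponential risk in the spirit of \cite{Kotlowski+11,Agarwal12}.

%========== SECTION 4 ===========
\section{The Logarithmic ROC Area}
\label{sec:area}

\begin{definition}
The \emph{logarithmic ROC region} of an experiment $W$ is
\[
\Rg(W)~=~\big\{(a,b)\in[0,\infty)^2:\ B_W(e^a,e^b)<1\big\}\,.
\]
Its Lebesgue measure $\Phi(W)\in[0,\infty]$ is the \emph{logarithmic ROC area} of $W$.
\end{definition}

By (\ref{eq:B}), a point $(a,b)$ of the quadrant lies in $\Rg(W)$ exactly when some test has $e^a\alpha+e^b\beta<1$. So, up to a shift of at most $\ln2$ in each coordinate, $\Rg(W)$ is the region under the ROC curve in the coordinates $(\ln\frac1\alpha,\ln\frac1\beta)$. It is closed under decreasing either coordinate within the quadrant. We compute its area through the \emph{profile}
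\[
\phi_W(t)~=~\ln\frac{\min(e^t,1)}{B_W(e^t,1)}\,,\qquad t\in\R\,.
\]
Garbling cannot increase $\phi_W$ or $\Phi(W)$.

\begin{lemma}
\label{lem:profile}
Let $W$ be an experiment.
\begin{enumerate}
\item[(a)] $\Phi(W)=\int_\R\phi_W(t)\,dt$.
\item[(b)] $(\phi_W(0)-|t|)_+\le\phi_W(t)\le\phi_W(0)<\infty$, and $\phi_W(t)\to0$ as $|t|\to\infty$.
\item[(c)] Every test based on $W$ has $\Ex\le\phi_W(0)\le\sqrt{\Phi(W)}$.
\item[(d)] If a test based on $W$ has errors $\alpha,\beta>0$, then the part of the rectangle $[0,\ln\frac1\alpha)\times[0,\ln\frac1\beta)$ outside $\Rg(W)$ has area at most $\pi^2/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Parametrize the quadrant by $t=a-b\in\R$ and $s=\min(a,b)\ge0$. This change of variables preserves area. Since $e^b=e^s/\min(e^t,1)$, homogeneity gives $B_W(e^a,e^b)=e^{s-\phi_W(t)}$. Hence $(a,b)\in\Rg(W)$ if and only if $s<\phi_W(t)$.

(b) For $t\ge0$ we have $e^{-\phi_W(t)}=B_W(e^t,1)$, and
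\[
0<B_W(1,1)\le B_W(e^t,1)\le\min\big(1,\,e^tB_W(1,1)\big)\,.
\]
By monotone convergence and equivalence, $B_W(e^t,1)\to\int_{p>0}q=1$ as $t\to\infty$. For $t\le0$ we have $e^{-\phi_W(t)}=B_W(1,e^{|t|})$, and the same argument applies.

(c) The first inequality is $\alpha+\beta\ge B_W(1,1)$. The second follows by integrating the lower bound in (b).

(d) Put $x=\ln\frac1\alpha-a$ and $y=\ln\frac1\beta-b$. A point of the rectangle outside $\Rg(W)$ has $x,y>0$ and $e^{-x}+e^{-y}\ge1$. The set of such $(x,y)$ has area $\int_0^\infty-\ln(1-e^{-x})\,dx=\pi^2/6$.
\end{proof}

\begin{lemma}
\label{lem:subadd}
$\sqrt{\Phi(W\otimes W')}\le\sqrt{\Phi(W)}+\sqrt{\Phi(W')}$.
\end{lemma}
\begin{proof}
For $\theta\in(0,1)$, inequality (\ref{eq:supermult}) gives $\phi_{W\otimes W'}(t)\le\phi_W(\theta t)+\phi_{W'}((1-\theta)t)$. Integrating, $\Phi(W\otimes W')\le\Phi(W)/\theta+\Phi(W')/(1-\theta)$. Take the infimum over $\theta$.
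\end{proof}

An uninformative experiment has area zero. Thus $\Phi(W)$ is the area forfeited by ignoring $W$, just as $\reg(W)$ is the surrogate loss incurred by ignoring it. The next theorem compares the two.

\begin{theorem}
\label{thm:surrogate}
For every experiment $W$, with $J=J(W)=2\,\reg(W)$,
\[
\tfrac12J~\le~\Phi(W)~\le~\big(\sqrt J+J\big)^2\,.
\]
\end{theorem}
\begin{proof}
Write $\phi=\phi_W$ and $\Phi=\Phi(W)$. The quantity $1-e^{-\phi(t)}$ equals $\int(q-e^tp)_+$ for $t\ge0$ and $\int(p-e^{|t|}q)_+$ for $t\le0$. With $r=\max(p,q)/\min(p,q)$, Tonelli's theorem gives
\[
I~:=~\int_\R\big(1-e^{-\phi(t)}\big)\,dt~=~\int\min(p,q)\,(r\ln r-r+1)\,.
\]
Also $J=\int\min(p,q)\,(r-1)\ln r$. The inequalities $\frac{2(r-1)}{r+1}\le\ln r\le r-1$ for $r\ge1$ show, pointwise in the outcome, that $J/2\le I\le J$. Since $\phi\ge1-e^{-\phi}$, the lower bound follows.

For the upper bound assume $J<\infty$. From $(1+\phi)e^{-\phi}\le1$ we get $\phi\le(1+\phi)(1-e^{-\phi})$. By Lemma~\ref{lem:profile}(b), $\Phi\le(1+\phi(0))J<\infty$. By Lemma~\ref{lem:profile}(c), $\Phi\le(1+\sqrt\Phi)J$. Solving this quadratic inequality gives $\sqrt\Phi\le\sqrt J+J$.
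\end{proof}

%========== SECTION 5 ===========
\section{Error Bounds for Tandems via the Logarithmic ROC Area}
\label{sec:tandem}

Consider an agent who receives a message $W$ and observes $V$. The area that the agent can add is at most $\Phi(W\otimes V)-\Phi(W)$, the area regret of relying on the message alone. We bound it by conditioning on the value of the message.

\begin{lemma}
\label{lem:step}
Let $W$ have at most $m$ outcomes of positive probability, with probabilities $p_i,q_i$ and log-likelihood ratios $\Lambda_i=\ln(q_i/p_i)$. Then for every $t$,
\[
\phi_{W\otimes V}(t)~\le~\phi_W(t)+\sum_i\phi_V(t-\Lambda_i)\,.
\]
Consequently $\Phi(W\otimes V)\le\Phi(W)+m\,\Phi(V)$.
\end{lemma}
\begin{proof}
We have
\begin{align*}
B_{W\otimes V}(e^t,1)
&=\sum_iB_V(e^tp_i,q_i)\\
&=\sum_iq_i\,B_V(e^{t-\Lambda_i},1)&&\text{by homogeneity}\\
&=\sum_i\min(e^tp_i,q_i)\,e^{-\phi_V(t-\Lambda_i)}&&\text{by the definition of $\phi_V$}\\
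&\ge B_W(e^t,1)\,\exp\Big(-\sum_i\phi_V(t-\Lambda_i)\Big)&&\text{since $\phi_V\ge0$.}
\end{align*}
Take logarithms, and then integrate over $t$.
\end{proof}

The increment $m\Phi(V)$ does not depend on how informative $W$ already is. Without a bound on the number of outcomes, Lemma~\ref{lem:subadd} allows an increment of order $\sqrt{\Phi(W)}$, which is what exponential decay would need.

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Consider a tandem of $n$ agents with $m$-valued messages, and let $J=J(V)$.
\begin{enumerate}
\item[(a)] If $J<\infty$, every strategy satisfies
\[
\alpha+\beta~\ge~\exp\big(-\sqrt{mn\,\Phi(V)}\big)~\ge~\exp\big(-(\sqrt J+J)\sqrt{mn}\big)\,.
\]
Moreover, whenever $\alpha,\beta>0$,
\[
\ln\frac1\alpha\cdot\ln\frac1\beta~\le~mn\,\Phi(V)+\frac{\pi^2}6\,.
\]
\item[(b)] For every fixed $m$ and all equivalent $P,Q$, including those with $J=\infty$, we have $\Ex=o(n)$ uniformly over strategies.
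\end{enumerate}
\end{theorem}
\begin{proof}
Let $W_j$ be the experiment of the $j$th message, and let $W_0$ have a single outcome, so that $\phi_{W_0}=0$. Each $W_j$ is a garbling of $W_{j-1}\otimes V$. Applying Lemma~\ref{lem:step} $n$ times shows that $\phi_{W_n}$ is bounded by a sum of at most $mn$ translates of $\phi_V$.

In particular $\Phi(W_n)\le mn\,\Phi(V)$. Part (a) now follows from Lemma~\ref{lem:profile}(c,d) and Theorem~\ref{thm:surrogate}.

For (b), fix $\epsilon>0$. By Lemma~\ref{lem:profile}(b), $K_\epsilon=\int(\phi_V-\epsilon)_+$ is finite. Put $z=\phi_{W_n}(0)$. Any translate of $\phi_V$ has integral at most $2\epsilon z+K_\epsilon$ over $[-z,z]$. Using Lemma~\ref{lem:profile}(b) again,
\[
z^2~\le~\int_{-z}^z\phi_{W_n}(t)\,dt~\le~mn\,(2\epsilon z+K_\epsilon)\,.
\]
Hence $\Ex\le z\le2\epsilon mn+\sqrt{mnK_\epsilon}$. Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$.
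\end{proof}

\begin{corollary}
\label{cor:multi}
Suppose there are finitely many hypotheses, each of positive prior probability, and two of them have equivalent observation laws. Then for every fixed $m$, the optimal error probability of a tandem is $e^{-o(n)}$.
\end{corollary}
\begin{proof}
Call those two hypotheses $0$ and $1$, and regard every decision other than $0$ as $1$. The error probability is at least $\alpha+\beta$ times the smaller of their two priors. Apply Theorem~\ref{thm:main}(b).
\end{proof}

This proves the conjecture of \cite{Tay+08}. Part (a) also reaches the endpoint $d=\frac12$ in Theorem~\ref{thm:tay}, for every alphabet size.

\subsection{Examples}

\begin{example}[Gaussian observations]
For $P=N(0,1)$ and $Q=N(\mu,1)$ with $\mu>0$, we have $J=\mu^2$. Every tandem therefore has $\alpha+\beta\ge\exp(-(\mu+\mu^2)\sqrt{mn})$.
\end{example}

\begin{example}[Testing a coin in one pass]
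Let $P,Q$ be Bernoulli with means $\frac12\mp\gamma$, where $\gamma\le\frac14$. Then $J=4\gamma\ln\frac{1+2\gamma}{1-2\gamma}=O(\gamma^2)$. A one-pass algorithm with a clock and $s$ bits of memory that achieves $\alpha+\beta\le\delta$ needs
\[
n~=~\Omega\Big(\frac{\ln^2(1/\delta)}{2^s\gamma^2}\Big)
\]
samples. Matching the unconstrained sample size $O(\gamma^{-2}\ln(1/\delta))$ thus requires $s\ge\log_2\ln(1/\delta)-O(1)$.
\end{example}

\begin{example}[Observing several predecessors]
Suppose each agent makes a binary decision after seeing those of its $K$ immediate predecessors, as in \cite{Drakopoulos+13}. The last $K$ decisions form a message with $m=2^K$, so $\Ex\le\sqrt{2^Kn\,\Phi(V)}$.
\end{example}

\subsection{Constructing Near-Optimal Tandems}

The next result shows that the exponent $\sqrt{mn}$ is the right one. It also answers the other half of the question in \cite{Tay+08}: five message values give far faster decay than the polylogarithmic exponents found there for two.

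\begin{theorem}
\label{thm:construct}
Let $P\ne Q$. There are constants $c,C>0$, depending only on $P$ and $Q$, such that for all large $n$:
\begin{enumerate}
\item[(a)] if $C\ln n\le m\le n$, some tandem strategy has $\Ex\ge c\sqrt{mn}$;
\item[(b)] if $m\ge5$, some tandem strategy has $\Ex\ge\sqrt n/(\ln n)^C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an event with probability $p_0$ under $P$ and $p_1>p_0$ under $Q$. By equivalence, $0<p_0<p_1<1$. Each agent reduces its observation to the indicator of this event.

Suppose a strategy uses $w$ message values and has errors $(\alpha,\beta)$. We can run $N$ copies of it consecutively and output the AND of their decisions. This needs one extra message value, which records that a finished copy has said $0$. The result uses $w+1$ values and has errors at most $(\alpha^N,N\beta)$. Likewise, the OR of $N$ copies uses $w+1$ values and has errors at most $(N\alpha,\beta^N)$. Any unused agents relay the decision.

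(a) Let $\ell=m-3$ and $\kappa=(p_1-p_0)^2/2$. Count the ones among $\ell$ bits and compare the count with $\ell(p_0+p_1)/2$. This uses $m-2$ values, and by Hoeffding's inequality both errors are at most $e^{-\kappa\ell}$. Let $N=\lfloor\sqrt{n/\ell}\rfloor\ge\frac12\sqrt{n/\ell}$, and take the OR of $N$ copies of the AND of $N$ copies of this test. The result uses $m$ values and at most $n$ agents, and has
\[
\alpha\le Ne^{-\kappa\ell N},\qquad\beta\le\big(Ne^{-\kappa\ell}\big)^N.
\]
For $C$ large enough, $N\le\sqrt n\le e^{\kappa\ell/2}$. Both errors are then at most $e^{-\kappa\ell N/2}\le e^{-\kappa\sqrt{\ell n}/4}$.

(b) Fix a large integer $T$ and put $L=\ln(2eT)$. Let $r$ be the least integer with $(p_1/p_0)^r\ge e(L+1)$, and let $N=\lceil Lp_1^{-r}\rceil\le(L+1)p_1^{-r}$. Compose four stages, each built from copies of the preceding one:
\[
\begin{array}{l|c|c|c}
\text{stage}&\text{message values}&\text{bound on }\alpha&\text{bound on }\beta\\\hline
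\text{AND of $r$ bits}&2&p_0^r&1-p_1^r\\
\text{OR of $N$ copies}&3&1/e&1/(2eT)\\
\text{AND of $2T$ copies}&4&e^{-2T}&1/e\\
\text{OR of $T$ copies}&5&e^{-T}&e^{-T}
\end{array}
\]
Since $r=O(\ln\ln T)$, the number of agents is $2T^2Nr=T^2(\ln T)^{O(1)}$. Take the largest $T$ for which this is at most $n$.
\end{proof}

%========== SECTION 6 ===========
\section{Bounds for Trees of Bounded Degree}
\label{sec:trees}

In a tree, an agent may receive several messages of comparable strength. Lemma~\ref{lem:step} is then too weak, and Lemma~\ref{lem:subadd} permits linear growth of the exponent. We show that for $m$-valued messages the cross terms in Lemma~\ref{lem:subadd} shrink by a factor $1-1/m$, up to an additive $O(m)$ in each area. Throughout this section $J(V)<\infty$, so that $\Phi(V)<\infty$.

\subsection{Merging ROC Staircases}

A \emph{chain} $C$ is a finite sequence of \emph{steps} $(u_1,v_1),\dots,(u_r,v_r)$ with positive entries. Its \emph{corners} and its \emph{area} are
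\[
z_l=(u_1+\dots+u_l,\ v_{l+1}+\dots+v_r)\quad(0\le l\le r),
\qquad A(C)=\sum_{l\le l'}u_lv_{l'}\,.
\]
Thus $A(C)$ is the area of the staircase formed by the points of the quadrant that dominate no corner coordinatewise. The empty chain has the single corner $(0,0)$ and area zero. We say that $C$ \emph{covers} $W$ if none of its corners lies in $\Rg(W)$. In that case $\Rg(W)$ lies within the staircase, so $\Phi(W)\le A(C)$. An \emph{interleaving} of several chains lists all their steps, keeping the order within each chain.

\begin{lemma}
\label{lem:cover}
\begin{enumerate}
\item[(a)] An experiment $W$ with at most $m$ outcomes is covered by a chain with at most $m-1$ steps and area at most $\Phi(W)+2m$.
\item[(b)] If $C_i$ covers $W_i$ for $i=1,\dots,d$, then every interleaving of the $C_i$ covers $W_1\otimes\dots\otimes W_d$.
\item[(c)] If a chain $C$ with $r$ steps covers $W$, then $\Phi(W\otimes W')\le A(C)+(r+1)\Phi(W')$ for every $W'$.
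\end{enumerate}
\end{lemma}
\begin{proof}
(a) Number the outcomes of positive probability $1,\dots,r+1$ in nondecreasing order of likelihood ratio. For $0\le j\le r+1$, let $\alpha_j,\beta_j$ be the errors of the test that says $1$ on outcomes greater than $j$. Put $a_l=-\ln\alpha_l$ for $l\le r$ and $b_l=-\ln\beta_l$ for $l\ge1$, so that $a_0=b_{r+1}=0$. The chain with steps $(a_l-a_{l-1},\,b_l-b_{l+1})$, $1\le l\le r$, has corners $(a_l,b_{l+1})$.

For every $j$ and $l$, either $j\le l$ and $e^{a_l}\alpha_j\ge1$, or $j\ge l+1$ and $e^{b_{l+1}}\beta_j\ge1$. Threshold tests attain the minimum in (\ref{eq:B}), so no corner lies in $\Rg(W)$. The staircase is the union of the $r$ rectangles $[0,a_l)\times[0,b_l)$. By Lemma~\ref{lem:profile}(d), its area is at most $\Phi(W)+r\pi^2/6$.

(b) Each corner of an interleaving is a sum of corners, one from each $C_i$. Apply (\ref{eq:supermult}).

(c) A point $z\in\Rg(W\otimes W')$ outside the staircase dominates some corner $z_l$. Since $z_l\notin\Rg(W)$, inequality (\ref{eq:supermult}) forces $z-z_l\in\Rg(W')$. So $\Rg(W\otimes W')$ lies in the union of the staircase and $r+1$ translates of $\Rg(W')$.
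\end{proof}

Choosing an interleaving of small area is a bipartite ranking problem. Think of a step $(u,v)$ as an instance with negative weight $u$ and positive weight $v$. The area charges $uv'$ whenever negative weight $u$ is placed ahead of positive weight $v'$.

\begin{lemma}
\label{lem:merge}
Let $C_1,\dots,C_d$ be chains with at most $m-1$ steps each and with areas $A_1,\dots,A_d$. Some interleaving $C$ of them satisfies
\[
A(C)~\le~\sum_iA_i+\Big(1-\frac1m\Big)\sum_{i\ne j}\sqrt{A_iA_j}\,,
\]
where the last sum is over ordered pairs.
\end{lemma}
\begin{proof}
Discard empty chains. For chain $i$, let $g_i$ be the greatest convex minorant of its corners, viewed as a function of the first coordinate. Let $-\sigma_{il}$ be the slope of $g_i$ over the $l$th step. The numbers $\sigma_{il}$ are positive and nonincreasing in $l$. Cut the chain into \emph{blocks} at the corners lying on the graph of $g_i$. Within a block, $\sigma_{il}$ has a common value $\sigma$, and the totals of $u$ and $v$ are $U$ and $\sigma U$ for some $U$.

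Form $C$ by listing the blocks of all the chains in nonincreasing order of $\sigma$, keeping the order within each chain. Pairs of steps from chain $i$ contribute $A_i$ to $A(C)$. Two blocks from different chains, with parameters $(U,\sigma)$ and $(U',\sigma')$, contribute $UU'\min(\sigma,\sigma')$. Therefore
\[
A(C)=\sum_iA_i+\sum_{i<j}K_{ij}\,,\qquad\text{where}\quad
K_{ij}=\sum_{l,l'}u_{il}\,u_{jl'}\min(\sigma_{il},\sigma_{jl'})\,.
\]
With $F_i(s)=\sum_lu_{il}\1(\sigma_{il}>s)$ we have $K_{ij}=\int_0^\infty F_iF_j$, and hence $K_{ij}\le\sqrt{K_{ii}K_{jj}}$. It remains to prove $K_{ii}\le2(1-1/m)A_i$.

Drop the index $i$ and write $K=K_{ii}$. Up to normalization, $K$ is the Bayes ranking risk of instances with class weights $(u_l,\sigma_lu_l)$, and $\sum_lu_l\sqrt{\sigma_l}$ is their Bayes risk under the exponential loss. The pointwise risk controls the pairwise one: by $\min(\sigma,\sigma')\le\sqrt{\sigma\sigma'}$ and Cauchy--Schwarz,
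\begin{equation}
K~\le~\Big(\sum_lu_l\sqrt{\sigma_l}\Big)^2~\le~(m-1)\sum_lu_l^2\sigma_l\,.
\label{eq:pairwise}
\end{equation}
The minorant vanishes at the last corner and lies on or below every corner. Hence $\sum_{l'\ge l}v_{l'}\ge\sum_{l'\ge l}\sigma_{l'}u_{l'}$ for each $l$. Together with (\ref{eq:pairwise}) this gives
\[
A~\ge~\sum_{l\le l'}u_lu_{l'}\sigma_{l'}
~=~\frac12\Big(K+\sum_lu_l^2\sigma_l\Big)
~\ge~\frac{m}{2(m-1)}\,K\,.\qedhere
\]
\end{proof}

\subsection{Regular Trees}

\begin{theorem}
\label{thm:regular}
Let $k,m\ge2$. Consider the complete $k$-ary tree of height $h$, with observations at its $n=k^h$ leaves only. Put
\[
\rho_+=1+\frac12\log_k\Big(1-\frac{k-1}{km}\Big),\qquad
\rho_-=1+\log_k\Big(1-\frac1m\Big).
\]
\begin{enumerate}
\item[(a)] Every strategy has $\Ex\le\sqrt{\Phi(V)+3m}\;n^{\rho_+}$.
\item[(b)] If $P\ne Q$ and $(k,m)\ne(2,2)$, there are strategies with $\Ex=\Omega(n^{\rho_-})$ as $h\to\infty$.
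\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_j$ be the largest value of $\Phi(W)+2m$ over messages $W$ sent from height $j$. Then $S_0\le\Phi(V)+2m$. Put
\[
\mu=k+\Big(1-\frac1m\Big)k(k-1)=k^{2\rho_+}\ge3\,.
\]
A message is a garbling of the product of the children's messages. By Lemmas~\ref{lem:cover}(a,b) and~\ref{lem:merge}, $S_{j+1}\le\mu S_j+2m$, and so $S_{j+1}+m\le\mu(S_j+m)$. Thus $S_h\le\mu^h(\Phi(V)+3m)$, and (a) follows from Lemma~\ref{lem:profile}(c). Part (b) uses quantized sums, as in \cite{KanoriaMo11}, and is proved in Appendix~\ref{app:A}.
\end{proof}

Part (a) removes both the node-obliviousness and the irreducibility assumptions of \cite{KanoriaMo11}. Moreover,
\[
\frac1{4m\ln k}~\le~1-\rho_+~\le~1-\rho_-~\le~\frac2{m\ln k}\,,
\]
so the best achievable power of $n$ is $1-\Theta(1/(m\ln k))$.

\subsection{Arbitrary Trees}

An arbitrary tree can be balanced in some places and path-like in others. We use Lemma~\ref{lem:merge} for the large subtrees of a node and Lemma~\ref{lem:cover}(c) for the small ones.

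\begin{theorem}
\label{thm:general}
Let $k,m\ge2$. On any tree of $n$ agents in which each agent has at most $k$ children, every strategy satisfies
\[
\Ex~\le~\sqrt{8m(1+\Phi(V))}\;n^{\rho}\,,\qquad\text{where}\quad\rho=1-\frac1{24\,m\ln(km)}\,.
\]
\end{theorem}
\begin{proof}
Put $\epsilon=1-\rho$ and $D=2m(1+\Phi(V))$. Give an agent with $d$ children the weight $\max(d,1)$. The weights sum to at most $2n$. We prove by induction that if an agent's subtree has total weight $w$, then its message $W$ satisfies
\begin{equation}
\Phi(W)+2m~\le~D\,w^{2\rho}\,.
\label{eq:induct}
\end{equation}
The theorem then follows from Lemma~\ref{lem:profile}(c) at the root. At a leaf, (\ref{eq:induct}) holds because $\Phi(W)\le\Phi(V)$.

Consider an agent with $d\ge1$ children whose subtrees have weights $w_1,\dots,w_d$. Call child $i$ \emph{heavy} if $w_i\ge(km)^{-5}\max_jw_j$, and \emph{light} otherwise. Let $N$ and $s$ be the total weights of the heavy and the light subtrees. Then $w=N+s+d$ and $s\le(km)^{-4}N$.

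\smallskip\noindent\emph{Heavy children.}
For heavy $i$, put $x_i=w_i/N\ge(km)^{-6}$. By Lemmas~\ref{lem:cover}(a,b) and~\ref{lem:merge} and the induction hypothesis, the product of the heavy messages is covered by a chain $C$ with at most $dm$ corners and
\[
A(C)~\le~DN^{2\rho}\Big[\sum_ix_i^{2\rho}+\Big(1-\frac1m\Big)\sum_{i\ne j}(x_ix_j)^\rho\Big].
\]
The weighted AM--GM inequality gives $x^{2\rho}=(x^2)^{1-2\epsilon}x^{2\epsilon}\le x^2+2\epsilon\,x(1-x)$. Also $(x_ix_j)^{-\epsilon}\le(km)^{12\epsilon}=e^{1/(2m)}$. Since $\sum_ix_i(1-x_i)=\sum_{i\ne j}x_ix_j$, the bracket is at most
\[
\sum_ix_i^2+\Big(2\epsilon+\Big(1-\frac1m\Big)e^{1/(2m)}\Big)\sum_{i\ne j}x_ix_j\,.
\]
Here $2\epsilon\le\frac1{4m}$ and $(1-\frac1m)e^{1/(2m)}\le e^{-1/(2m)}\le1-\frac1{4m}$. So the bracket is at most $(\sum_ix_i)^2=1$, and $A(C)\le DN^{2\rho}$.

\smallskip\noindent\emph{Light children and the observation.}
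Let $W'$ be the product of the light messages and $V$. By Lemma~\ref{lem:subadd}, the induction hypothesis, Cauchy--Schwarz and $2\rho\ge1$,
\[
\Phi(W')~\le~2D\Big(\sum_{i\text{ light}}w_i^\rho\Big)^2+2\Phi(V)~\le~2kD\,s^{2\rho}+2\Phi(V)\,.
\]

\smallskip\noindent\emph{Combining the two.}
Since $2\rho-1\ge\frac12$, we have $(s/N)^{2\rho-1}\le(km)^{-2}\le1/(2k^2m)$. Lemma~\ref{lem:cover}(c) now gives
\begin{align*}
\Phi(W)+2m
&\le DN^{2\rho}+2k^2mD\,s^{2\rho}+2dm\,\Phi(V)+2m\\
&\le D\big(N^{2\rho}+N^{2\rho-1}s+d\big)\\
&\le D\,w^{2\rho-1}(N+s+d)~=~D\,w^{2\rho}\,.\qedhere
\end{align*}
\end{proof}

\begin{corollary}
Fix $m$. If a sequence of trees achieves $\Ex=\Omega(n)$, then its maximum degree is $n^{\Omega(1)}$.
\end{corollary}
\begin{proof}
The factor in front of $n^\rho$ in Theorem~\ref{thm:general} does not depend on $k$. So $n^{1-\rho}$ must stay bounded, which means $\ln n=O(\ln(km))$.
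\end{proof}

The corollary is sharp: complete trees of any fixed height $h$ have degree about $n^{1/h}$ and admit exponential decay \cite{Tay+09}.

%========== SECTION 7 ===========
\section{Conclusion and Open Questions}
\label{sec:concl}

A finite message alphabet never gives exponential error decay in a tandem with equivalent observation laws. When the divergences are finite, the optimal exponent has order $\sqrt{mn}$ for $C\ln n\le m\le n$, and this order is correct up to logarithmic factors down to $m=5$. The decay is also subexponential on all trees of bounded degree. These results come from treating each message as a scoring function and bounding its logarithmic ROC area by pointwise quantities.

For fixed $m\ge5$, a polylogarithmic gap remains between Theorems~\ref{thm:main} and~\ref{thm:construct}, and for $m=3,4$ we have no matching construction. For regular trees we determine the deficit in the power of $n$ only up to an absolute constant factor. Our argument does not account for the area lost when a parent compresses its children's messages back to $m$ values, and an exact answer would probably have to.

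%========== APPENDIX ============
\appendix
\section{Proof of Theorem~\ref{thm:regular}(b)}
\label{app:A}

\begin{proof}
Let $\lambda=k(1-1/m)$, which exceeds one because $(k,m)\ne(2,2)$. Call a message $M\in\{0,\dots,m-1\}$ \emph{$\gamma$-reliable} if, for all $j$,
\[
\Pr(M=j\mid Y=0)\le e^{-\gamma j},\qquad\Pr(M=j\mid Y=1)\le e^{-\gamma(m-1-j)}\,.
\]
Suppose an agent receives $k$ such messages, with sum $S\in[0,m\lambda]$, and sends $j=\min(\lfloor S/\lambda\rfloor,m-1)$. Then $j\lambda\le S\le(j+1)\lambda$. Each input tuple leading to $j$ has probability at most $e^{-\gamma S}\le e^{-\gamma\lambda j}$ under $Y=0$, and at most $e^{-\gamma(m\lambda-S)}\le e^{-\gamma\lambda(m-1-j)}$ under $Y=1$. There are at most $m^k$ tuples. The required inequalities are trivial for $j=0$ and $j=m-1$ respectively, so the outgoing message is $(\lambda\gamma-k\ln m)$-reliable. With $\gamma_*=k\ln m/(\lambda-1)$, each level thus multiplies $\gamma-\gamma_*$ by $\lambda$.

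To start the recursion, use the construction of Theorem~\ref{thm:construct}(b) with a fixed large $T\ge(m-1)(\gamma_*+1)$. It is a read-once AND/OR formula with both errors at most $e^{-T}$. A subtree of some fixed height $h_0$ can evaluate it, using two-input gates and relays and ignoring surplus children. Encoding the result as $0$ or $m-1$ gives a $(\gamma_*+1)$-reliable message.

The value computed at the root is therefore $\gamma$-reliable with $\gamma\ge\lambda^{h-h_0}$. Deciding $1$ exactly when this value is nonzero gives $\alpha+\beta\le me^{-\gamma}$. Since $\lambda^h=n^{\rho_-}$, we obtain $\Ex\ge\lambda^{-h_0}n^{\rho_-}-\ln m$.
\end{proof}

%======== BIBLIOGRAPHY ==========
\end{document}
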